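\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}

\title{Mixed Sub-fractional Brownian Motion with $H>1/2$ and\\ Sharp Conditions for Path-wise Integration of Adapted Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi=W+S$ be the mixed sub-fractional Brownian motion with Hurst parameter $H>1/2$, and let $u$ be a square integrable process adapted to the filtration of $\xi$. We prove that the symmetric integral of $u$ against $\xi$ exists in $L^1$ if and only if the covariation $[u,\xi]$ exists in $L^1$. This includes the range $H\le 3/4$, where $\xi$ is not a semimartingale. If also $u\in\mathbb D^{1,2}$, an equivalent condition is that the Brownian trace of its Malliavin derivative exists in $L^1$, so the condition on the fractional trace imposed by Cai, Wang and Xiao is not needed. Examples show that the covariation criterion fails in the filtration of the pair $(W,S)$ and, when $H\le 3/4$, for limits in probability. We also determine which concave moduli of continuity guarantee a forward integral for all adapted integrands. In the filtration of $\xi$ and for $H<3/4$, the H\"older exponent has to exceed $3/2-2H$, which is below Young's exponent $1-H$. The same results hold for mixed fractional Brownian motion.
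\end{abstract}

\section{Introduction}

Mixed Gaussian models are used in finance because they combine long memory with the quadratic variation of Brownian motion (see \cite{BSV}). Trading gains in these models are stochastic integrals, and so are the errors of many drift estimators. Cheridito \cite{Ch01} showed that, for $H>1/2$, the sum of a Brownian motion and an independent fractional Brownian motion (fBm) is a semimartingale only when $H>3/4$. For $1/2<H\le3/4$, It\^o's theory therefore does not say which processes can be integrated.

The sub-fractional Brownian motion (sfBm) $S$ was introduced in \cite{BGT}. Adding an independent Brownian motion gives the mixed sub-fractional Brownian motion (msfBm) $\xi=W+S$, which has the same threshold $3/4$ \cite{EZ}. In their study of the related Ornstein-Uhlenbeck process, Cai, Wang and Xiao \cite[Lemma 2.2]{CWX} write the symmetric integral of an adapted process $u$ as a Skorohod integral plus two traces of the Malliavin derivative of $u$. One trace comes from $S$ and the other from $W$, and each has its own integrability hypothesis. They point to the Brownian trace as the feature that separates the mixed case from the pure one. The present paper determines how far that lemma can be improved.

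For $H\le 3/4$, the results we know of give sufficient conditions only. One approach asks for Malliavin differentiability and absolutely convergent traces \cite{AN03,KRT,CWX}. Another integrates against $W$ in It\^o's sense and against the fractional part in Young's sense, and asks for a H\"older exponent above $1-H$ \cite{Young,GN08}. Less regularity is needed when the integrand is a function of the current value of the process \cite{CV14,MP}, but those results rely on that form.

Is there a condition which is also necessary? Let $u$ be square integrable and adapted to the filtration of $\xi$. We prove that, with all limits taken in $L^1$, the symmetric integral exists exactly when the covariation $[u,\xi]$ exists (Theorem \ref{th:cov}). For $u\in\mathbb D^{1,2}$ it exists exactly when the Brownian trace exists, and then the fractional trace converges by itself as an improper integral (Theorem \ref{th:trace}). For a Brownian integrator the first statement is immediate, because the forward integral of such a $u$ always exists \cite{RV93}. For $\xi$ it may diverge, and we find the exact modulus of continuity at which this becomes possible (Theorem \ref{th:mod}). Finally, the covariation criterion is false for the pure sfBm, for integrands adapted to $(W,S)$, and, if $H\le3/4$, for limits in probability (Theorem \ref{th:ex}).

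The method starts from the innovation representation of Cai, Chigansky and Kleptsyna \cite{CCK}. We show that the part of its kernel which is not square integrable is a convolution kernel. Consequently the approximations of the integral at different scales satisfy a linear integral equation with a small kernel. Adaptedness controls the forcing term on the forward side, and a bound on the covariation ties the backward side to the forward one.

\begin{remark}
Of the sfBm we use only the properties \eqref{eq:K1} and \eqref{eq:K2} of its covariance. The fBm with $H>1/2$ has them as well, so all results hold for the mixed fBm with the same proofs.
\end{remark}

Section \ref{sec:pre} contains the decomposition of $\xi$ and the definitions of the integrals. The two criteria for the symmetric integral are stated in Section \ref{sec:sym}. Section \ref{sec:for} treats the forward integral, and Section \ref{sec:ex} gives the counterexamples. Theorems \ref{th:cov} and \ref{th:trace} are proved in the Appendix.

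\section{Preliminaries}\label{sec:pre}

\subsection{Sub-fractional Brownian motion and the mixed process}

Fix $T>0$ and $H\in(1/2,1)$, and put
$$
\beta=2H-1,\qquad \kappa(x)=H(2H-1)|x|^{\beta-1},\qquad \Delta=\{(t,s):0<s<t<T\}.
$$
The letters $c,C$ denote positive constants which may change from line to line. The sfBm is the continuous centered Gaussian process with
$$
\E S_tS_s=\int_0^t\!\int_0^sK(v,w)\,dw\,dv,\qquad K(t,s)=\kappa(t-s)-\kappa(t+s).
$$
Since $\kappa$ decreases on $(0,\infty)$,
\begin{equation}\label{eq:K1}
0\le K(t,s)\le\kappa(t-s),\qquad K(t,s)\ge c\,\kappa(t-s)\ \text{ if }\ 2|t-s|\le t+s .
\end{equation}
The function $(t,s)\mapsto t^{\gamma-1}$ belongs to $L^2(\Delta)$ for every $\gamma>0$. As $\kappa(t+s)\le\kappa(t\vee s)$, this gives
\begin{equation}\label{eq:K2}
K(t,s)-\kappa(t-s)\in L^2([0,T]^2).
\end{equation}

Let $W$ be a Brownian motion independent of $S$, and let $\xi=W+S$. We use one letter for a kernel and its integral operator. The operator $K$ is bounded and nonnegative on $L^2[0,T]$. Hence the Wiener integral $\xi(f)=\int_0^Tf\,d\xi$ is defined for all $f\in L^2[0,T]$, and
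$$
\E\,\xi(f)\xi(g)=\langle(\Id+K)f,g\rangle_{L^2}=:\langle f,g\rangle_{\mathcal H}.
$$
Thus $\mathcal H$ is $L^2[0,T]$ with an equivalent norm.

As in \cite{CWX}, the integrators $\xi,W,S$ (and $B$ below) are extended to $\R$ by their value at $0$ on the left and by their value at $T$ on the right. Integrands are extended by zero. For all real $s,t$,
\begin{equation}\label{eq:inc}
\E(\xi_t-\xi_s)^2\le C|t-s|,\qquad \E(S_t-S_s)^2\le|t-s|^{2H}.
\end{equation}
We write $\F^\xi$, $\F^S$, $\F^{W,S}$ for the completed natural filtrations. Adapted processes are always taken progressively measurable. The space of $\F^\xi$-adapted processes with $\E\int_0^Tu_t^2dt<\infty$ is denoted by $L^2_a$.

\subsection{Innovation and a convolution decomposition}

The Brownian motion in the next lemma is the innovation process of \cite[Theorem 2.2 and Remark 2.3]{CCK}, which we construct by the triangular factorization of \cite{GK}. What we need in addition is that the last term in \eqref{eq:dec} is a convolution.

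\begin{lem}\label{lem:dec}
There are a Brownian motion $B$ generating $\F^\xi$ and a constant $C_0$ with the following property. For every $\rho\in(0,1]$ there exist $b\in L^2_a$ and a function $r\in C^1(\R\setminus\{0\})$, vanishing outside $(0,\rho)$, such that
\begin{equation}\label{eq:r}
|r(y)|+|yr'(y)|\le C_0|y|^{\beta-1}
\end{equation}
and
\begin{equation}\label{eq:dec}
\xi_t=B_t+\int_0^tb_s\,ds+\int_0^\rho r(y)\xi_{t-y}\,dy,\qquad 0\le t\le T.
\end{equation}
For $H>3/4$ one can take $r=0$.
\end{lem}

\begin{proof}
We first solve
\begin{equation}\label{eq:WH}
L(t,s)+\int_0^tL(t,v)K(v,s)\,dv=K(t,s)\quad\text{a.e. on }\Delta.
\end{equation}
Let $M=\lfloor 1/(2\beta)\rfloor$, so that $M=0$ exactly when $H>3/4$. For $1\le m<M$ we have $(m+1)\beta\le1/2$, so $d_m=\int_0^\infty y^{m\beta-1}\kappa(y-1)dy$ is finite. Define
$$
c_1=H(2H-1),\qquad c_{m+1}=-d_mc_m,\qquad r_0(h)=\sum_{m=1}^Mc_mh^{m\beta-1}\quad(h>0).
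$$
For $(t,s)\in\Delta$ and $h=t-s$,
$$
J_m(t,s):=\int_0^t(t-v)^{m\beta-1}\kappa(v-s)\,dv=h^{(m+1)\beta-1}\int_0^{t/h}y^{m\beta-1}\kappa(y-1)\,dy.
$$
If $m<M$, then $J_m=d_mh^{(m+1)\beta-1}+O(t^{(m+1)\beta-1})$, and the remainder is in $L^2(\Delta)$. If $m=M\ge1$, then $1/2<(M+1)\beta\le1$, and
$$
J_M\le Ch^{(M+1)\beta-1}\big(1+\log(T/h)\big)\in L^2(\Delta).
$$
By the choice of the $c_m$, the explicit powers of $h$ cancel in $\kappa(h)-r_0(h)-\sum_{m\le M}c_mJ_m$. So this function is in $L^2(\Delta)$. The same is true for $M=0$, since then $\kappa(h)\in L^2(\Delta)$. By \eqref{eq:K2} and Young's convolution inequality it follows that
$$
e(t,s):=K(t,s)-r_0(t-s)-\int_0^tr_0(t-v)K(v,s)\,dv\in L^2(\Delta).
$$
The map $\ell\mapsto\int_0^t\ell(t,v)K(v,s)dv$ is bounded, self-adjoint and nonnegative on $L^2(\Delta)$. Hence some $\ell\in L^2(\Delta)$ satisfies $\ell(t,s)+\int_0^t\ell(t,v)K(v,s)dv=e(t,s)$. Then $L(t,s)=r_0(t-s)+\ell(t,s)$ solves \eqref{eq:WH}. Set $L=0$ off $\Delta$.

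The kernels $|L|$ and $|K|$ define bounded operators, so the products below are integral operators. By \eqref{eq:WH}, the kernel of $U=K-L-LK$ vanishes on $\Delta$. So does the kernel of $L^*$, and therefore so does the kernel of
$$
(\Id-L)(\Id+K)(\Id-L^*)-\Id=U-L^*-UL^*.
$$
This operator is self-adjoint, so it is zero. Consequently $B_t=\xi\big((\Id-L^*)\one_{[0,t]}\big)$ is a Brownian motion, and $\Id-L^*$ is injective. The operator $L^*$ is compact and preserves each $L^2[0,t]$. By the Fredholm alternative $\Id-L^*$ maps $L^2[0,t]$ onto itself, so $B$ generates $\F^\xi$.

Fix a smooth even function $\chi$ with $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$. Let $r(y)=r_0(y)\chi(y/\rho)$ for $y>0$ and $r(y)=0$ otherwise. Then \eqref{eq:r} holds with $C_0$ independent of $\rho$, and $L(t,s)-r(t-s)\in L^2(\Delta)$. Put $b_t=\xi\big(L(t,\cdot)-r(t-\cdot)\big)$. Fubini's theorem for Wiener integrals turns the definition of $B_t$ into \eqref{eq:dec}.
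\end{proof}

From now on $Y=\xi-r*\xi$, a continuous process defined on all of $\R$. It satisfies the first bound in \eqref{eq:inc}.

\subsection{Path-wise integrals}

For a continuous process $Z$ on $\R$ and $x\ne0$, put
$$
I_x(u,Z)=\frac1x\int_0^Tu_t\,(Z_{t+x}-Z_t)\,dt .
$$
For $\epsilon>0$, put
\begin{align*}
I^\circ_\epsilon(u,Z)&=\tfrac12\big(I_\epsilon(u,Z)+I_{-\epsilon}(u,Z)\big)=\frac1{2\epsilon}\int_0^Tu_t\,(Z_{t+\epsilon}-Z_{t-\epsilon})\,dt,\\
Q_\epsilon(u,Z)&=I_{-\epsilon}(u,Z)-I_\epsilon(u,Z)=\frac1\epsilon\int_\R(u_{t+\epsilon}-u_t)(Z_{t+\epsilon}-Z_t)\,dt .
\end{align*}
Following \cite{RV93}, the limits of $I_\epsilon$, $I^\circ_\epsilon$ and $Q_\epsilon$ as $\epsilon\downarrow0$ are called the forward integral $\int_0^Tu\,d^-Z$, the symmetric integral $\int_0^Tu\circ dZ$ and the covariation $[u,Z]$. We always specify the mode of convergence. For $u\in L^2_a$, the Cauchy-Schwarz inequality gives
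\begin{equation}\label{eq:apriori}
\E|I_x(u,Z)|\le C|x|^{-1/2}\Big(\E\int_0^Tu_t^2dt\Big)^{1/2},\qquad Z\in\{\xi,B,Y\}.
\end{equation}

\begin{lem}\label{lem:Y}
For $u\in L^2_a$ the following limits hold in $L^1$:
$$
\lim_{\epsilon\downarrow0}I_\epsilon(u,B)=\int_0^Tu\,dB,\qquad
\lim_{x\to0}\big(I_x(u,Y)-I_x(u,B)\big)=\int_0^Tu_tb_t\,dt.
$$
For continuous $\F^\xi$-adapted $u$ they hold in probability.
\end{lem}

\begin{proof}
By the stochastic Fubini theorem, $I_\epsilon(u,B)$ is the It\^o integral of $s\mapsto\epsilon^{-1}\int_{s-\epsilon}^su_tdt$, which tends to $u$ in $L^2_a$. This gives the first limit.

By \eqref{eq:dec}, $Y_t=B_t+\int_0^tb_sds+R_t$ on $\R$, where $R_t=Y_{t\vee T}-Y_T$. The averages $x^{-1}\int_t^{t+x}b_sds$ tend to $b$ in $L^2(\Omega\times[0,T])$. Also $I_x(u,R)=0$ for $x<0$, while for $x>0$ the bound $\E R_t^2\le C(t-T)_+$ gives
$$
\E|I_x(u,R)|\le C\Big(\E\int_{T-x}^Tu_t^2dt\Big)^{1/2}\longrightarrow0 .
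$$
This gives the second limit. For continuous $u$, apply the result to $(-n)\vee u\wedge n$.
\end{proof}

\section{Existence of the symmetric integral for msfBm}\label{sec:sym}

\subsection{The covariation criterion}

Our main result assumes no regularity of the integrand, either in time or in the Malliavin sense.

\begin{thm}\label{th:cov}
Let $H\in(1/2,1)$ and $u\in L^2_a$. The following are equivalent:
\begin{description}
\item[(a)] $\int_0^Tu\circ d\xi$ exists in $L^1$;
\item[(b)] $[u,\xi]$ exists in $L^1$;
\item[(c)] $\int_0^Tu\circ dB$ exists in $L^1$.
\end{description}
When they hold, the forward integral exists in $L^1$, $[u,\xi]=[u,B]$, and
\begin{equation}\label{eq:formula}
\int_0^Tu\circ d\xi-\frac12[u,\xi]=\int_0^Tu\,d^-\xi=\int_0^Tu\,dB+\Lambda(u),
\end{equation}
where
$$
\Lambda(u)=\int_0^Tu_tb_t\,dt-\int_0^\rho r'(h)\Big(\int_0^Tu_t(\xi_t-\xi_{t-h})\,dt\Big)dh
$$
and the integral in $h$ converges absolutely. Moreover, if one of the three limits in (a), (b), (c) exists almost surely, then all three exist in probability and \eqref{eq:formula} holds.
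\end{thm}

So $\xi$ and $B$ have the same symmetric integrands in $L^2_a$, in the $L^1$ sense, although for $H\le3/4$ the process $\xi-B$ is not of finite variation.

\begin{remark}
Let $dX_t=-\vartheta X_tdt+d\xi_t$, $X_0=0$, be the Ornstein-Uhlenbeck process of \cite{CWX}. It generates $\F^\xi$, so the $\F^\xi$-adapted integrands are those which can be computed causally from the observations. Since $X-\xi$ has a square integrable derivative, integrals against $X$ exist exactly when those against $\xi$ do.
\end{remark}

\subsection{The trace criterion}

Let $D$ and $\delta_\xi$ be the Malliavin derivative and the Skorohod integral associated with $(\xi(f))_{f\in\mathcal H}$. For $u\in\mathbb D^{1,2}(\mathcal H)$ we have $\E\iint|D_su_t|^2ds\,dt<\infty$, and if $u$ is $\F^\xi$-adapted, then $D_su_t=0$ for $s>t$. The derivative is defined only almost everywhere. As in the Brownian theory \cite{NP88}, its trace $\int_0^TD_tu_t\,dt$ must therefore be understood as a limit. We use the averages
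$$
\Theta_\epsilon(u)=\frac1\epsilon\iint_{\Delta\cap\{t-s<\epsilon\}}D_su_t\,ds\,dt .
$$

\begin{thm}\label{th:trace}
Let $H\in(1/2,1)$ and let $u\in\mathbb D^{1,2}(\mathcal H)$ be $\F^\xi$-adapted. If one of the families $(I^\circ_\epsilon(u,\xi))_{\epsilon>0}$ and $(\Theta_\epsilon(u))_{\epsilon>0}$ is bounded in $L^1$, then so is the other, and
\begin{equation}\label{eq:trace}
\lim_{\epsilon\downarrow0}\Big(I^\circ_\epsilon(u,\xi)-\frac12\Theta_\epsilon(u)\Big)=\delta_\xi(u)+\lim_{\eta\downarrow0}\iint_{\Delta\cap\{t-s>\eta\}}D_su_t\,K(t,s)\,ds\,dt,
\end{equation}
where both limits exist in $L^1$. In particular, $\int_0^Tu\circ d\xi$ exists in $L^1$ if and only if $\Theta_\epsilon(u)$ converges in $L^1$.
\end{thm}

\begin{remark}
Lemma 2.2 of \cite{CWX} assumes that $\iint|D_su_t|K(t,s)\,ds\,dt<\infty$. This is not necessary, and on its own it is not sufficient. To see this, take $u_t=\int_0^tf(t-s)d\xi_s$ with $f\in L^2[0,T]$. Then $\Theta_\epsilon=\epsilon^{-1}\int_0^\epsilon(T-h)f(h)dh$ for $\epsilon\le T$.

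If $H<3/4$ and $f(h)=h^{-\beta}\sin(1/h)$, the assumption fails. But $\Theta_\epsilon=O(\epsilon^{1-\beta})$ by integration by parts, so the symmetric integral exists.

If $f(h)=\sin(\log h)$, the assumption holds. But $\Theta_\epsilon=\frac T2(\sin\log\epsilon-\cos\log\epsilon)+o(1)$, so by \eqref{eq:trace} the symmetric integral does not exist, even in probability.
\end{remark}

\section{Forward integral of irregular integrands}\label{sec:for}

We now drop all assumptions on the covariation. By a modulus we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A path $u$ is in $C^\omega$ if $|u_t-u_s|\le C_u\,\omega(|t-s|)$ on $[0,T]$, where $C_u$ may depend on the path. We consider three cases, each with a filtration $\F$ and a function $V$ on $(0,1)$:
$$
\begin{array}{llll}
\text{(I)}&\F=\F^\xi,&1/2<H<3/4,&V(h)=h^{2H-3/2};\\[1mm]
\text{(II)}&\F=\F^\xi,&H=3/4,&V(h)=\sqrt{\log(1/h)};\\[1mm]
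\text{(III)}&\F=\F^{W,S},&1/2<H<1,&V(h)=h^{H-1}.
\end{array}
$$
In the remaining case, $\F=\F^\xi$ and $H>3/4$, we have $Y=\xi$, and Lemma \ref{lem:Y} applies to every continuous adapted process.

The next lemma is the source of all the lower bounds. It gives a bounded integrand varying at scale $y$, whose integral has mean at least of order $V(y)$ and bounded variance. The integrand follows a linear predictor of the next increment, an idea taken from the quasimartingale arguments of \cite{Ch01,EZ}. Put $a=(T\wedge1)/8$.

\begin{lem}\label{lem:block}
In each of the three cases there are processes $v^y$, $0<y\le a$, continuous in $(y,t)$ and vanishing outside $[4a,6a]$, such that
$$
|v^y_t|\le1,\qquad |v^y_t-v^y_s|\le2\Big(1\wedge\frac{|t-s|}y\Big),
$$
and, uniformly in $y,\epsilon\in(0,a]$,
\begin{equation}\label{eq:block}
\E I_\epsilon(v^y,\xi)\ge c\,V(y)\one_{\{\epsilon\le y\}},\qquad \Var I_\epsilon(v^y,\xi)\le C.
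\end{equation}
They are $\F^\xi$-adapted in cases (I) and (II), and $\F^S$-adapted in case (III).
\end{lem}

\begin{proof}
Let $J=[4a,5a]$. For $t\in J$ define
\begin{align*}
Z_t&=\int g(t-s)\,d\xi_s,& g(x)&=V(y)^{-1}(x+y)^{\beta-1}\one_{[0,a]}(x)&&\text{in cases (I), (II)},\\
Z_t&=\int g(t-s)\,dS_s,& g(x)&=y^{-H}\one_{[0,y]}(x)&&\text{in case (III)}.
\end{align*}
Integration by parts gives a version continuous in $(y,t)$. In cases (I) and (II) we have $\int_0^a(x+y)^{2\beta-2}dx\asymp V(y)^2$. Using this, and \eqref{eq:inc} in case (III), we obtain in all cases
\begin{equation}\label{eq:g}
\E Z_t^2\le C,\qquad \|g\|_{L^1}\le\frac C{V(y)},\qquad \int g(x)(x+y)^{\beta-1}dx\asymp V(y).
\end{equation}
Set
$$
v^y_t=\frac1y\int_{t-y}^t\one_J(s)\sin Z_s\,ds .
$$
The path properties and adaptedness are clear. Let $n=(y^{-1}\one_{[0,y]})*(\epsilon^{-1}\one_{[0,\epsilon]})$. This is a probability density on $[0,y+\epsilon]$, bounded by $1/y$. By Fubini's theorem,
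$$
I_\epsilon(v^y,\xi)=\int_JN_t\sin Z_t\,dt,\qquad N_t=\xi\big(n(\cdot-t)\big).
$$
Write $p_{ts}=\E Z_tZ_s$, $q_{ts}=\E Z_tN_s$ and $m_{ts}=\E N_tN_s$. All three are nonnegative, because $g$, $n$ and $K$ are.

\emph{The mean.} The kernels of $Z_t$ and $N_t$ are supported on opposite sides of $t$, so
$$
q_{tt}=\iint g(x)\,n(z)\,K(t+z,t-x)\,dx\,dz .
$$
Both arguments of $K$ lie in $[3a,7a]$, so $K(t+z,t-x)\asymp\kappa(x+z)$ by \eqref{eq:K1}. Since $\kappa$ decreases,
$$
\int n(z)\kappa(x+z)\,dz\le\frac1y\int_0^y\kappa(x+z)\,dz\le C(x+y)^{\beta-1}.
$$
When $\epsilon\le y$, the left side is also at least $\kappa(x+2y)\ge c(x+y)^{\beta-1}$. By \eqref{eq:g}, $q_{tt}\le CV(y)$ always, and $q_{tt}\ge cV(y)$ when $\epsilon\le y$. The first bound in \eqref{eq:block} follows from $\E[N_t\sin Z_t]=q_{tt}e^{-p_{tt}/2}$.

\emph{The variance.} With $\theta=e^{-(p_{tt}+p_{ss})/2}$ we have $\E[\sin Z_t\sin Z_s]=\theta\sinh p_{ts}$ and $\E[\cos Z_t\cos Z_s]=\theta\cosh p_{ts}$. Two Gaussian integrations by parts show that the covariance of $N_t\sin Z_t$ and $N_s\sin Z_s$ equals
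$$
\theta\Big[(m_{ts}-q_{tt}q_{ts}-q_{ss}q_{st})\sinh p_{ts}+q_{ts}q_{st}\cosh p_{ts}+q_{tt}q_{ss}(\cosh p_{ts}-1)\Big].
$$
Dropping the negative terms and using $0\le p_{ts}\le C$, we get
\begin{equation}\label{eq:var}
\Var I_\epsilon(v^y,\xi)\le C\iint_{J^2}\big(m_{ts}p_{ts}+q_{ts}^2+V(y)^2p_{ts}^2\big)\,ds\,dt .
\end{equation}
For $f\in L^2(J)$, Young's inequality and \eqref{eq:g} give
$$
\E\Big(\int_Jf_sN_s\,ds\Big)^2\le C\|f\|_{L^2}^2,\qquad \E\Big(\int_Jf_sZ_s\,ds\Big)^2\le\frac{C\|f\|_{L^2}^2}{V(y)^2}.
$$
The first bound says that the kernel $m$ has operator norm at most $C$. Hence
$$
\iint_{J^2} m_{ts}p_{ts}\,ds\,dt=\E\iint_{J^2} m_{ts}Z_tZ_s\,ds\,dt\le C\,\E\int_JZ_t^2dt\le C.
$$
By duality and the Cauchy-Schwarz inequality, the two bounds also give $\int_Jq_{ts}^2ds\le Cp_{tt}$ and $\int_Jp_{ts}^2ds\le Cp_{tt}/V(y)^2$. So the right side of \eqref{eq:var} is bounded.
\end{proof}

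\begin{thm}\label{th:mod}
Consider one of the cases (I), (II), (III), and let $\omega$ be a modulus. The forward integral $\int_0^Tu\,d^-\xi$ exists in probability for every $\F$-adapted process with paths in $C^\omega$ if and only if
\begin{equation}\label{eq:dini}
\int_0^{1/2}\omega(h)\,|V'(h)|\,dh<\infty .
\end{equation}
If \eqref{eq:dini} fails, there is an $\F$-adapted process $u$, vanishing outside $[4a,6a]$, such that $|u_t-u_s|\le\omega(|t-s|)$ and $I_\epsilon(u,\xi)\to+\infty$ in probability. In case (III) it can be taken $\F^S$-adapted.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Put $A=r*\xi$ in cases (I) and (II), and $A=S$ in case (III). Then $\xi-A$ is $Y$ or $W$. So $I_\epsilon(u,\xi-A)$ converges in probability, by Lemma \ref{lem:Y} or by the same argument for the $\F^{W,S}$-Brownian motion $W$.

To treat $I_\epsilon(u,A)$ we first check that
\begin{equation}\label{eq:A}
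\E(A_{t+h}-A_t)^2\le Ch^2V(h)^2,\qquad t\in\R,\quad 0<h\le1/2 .
\end{equation}
In case (III) this is \eqref{eq:inc}. In the other cases, $A_{t+h}-A_t$ is the Wiener integral of $s\mapsto\int_{t-s}^{t-s+h}r$. By \eqref{eq:r} its variance is at most $C\big(h^{2\beta+1}+h^2\int_h^1y^{2\beta-2}dy\big)$, which gives \eqref{eq:A}.

We now adapt Bernstein's argument for the absolute convergence of Fourier series \cite[Chapter VI]{Zyg}. Let $\zeta$ be the Fourier transform of the compactly supported distribution $dA$. The function $(A_{\cdot+h}-A)/h$ has Fourier transform $\zeta(\lambda)(e^{i\lambda h}-1)/(i\lambda h)$. Plancherel's theorem gives
$$
I_\epsilon(u,A)=\frac1{2\pi}\int_\R\overline{\hat u(\lambda)}\,\zeta(\lambda)\,\frac{e^{i\lambda\epsilon}-1}{i\lambda\epsilon}\,d\lambda .
$$
By dominated convergence, it suffices to show that $\hat u\,\zeta$ is almost surely integrable.

Plancherel's theorem and \eqref{eq:A} give $\E\int_{|\lambda|\le1/h}|\zeta|^2d\lambda\le CV(h)^2$. Replacing $\omega(h)$ by $\omega(h)+\sqrt h$ preserves \eqref{eq:dini} and takes care of the jumps of $u$ at $0$ and $T$. After this replacement, for a finite random constant $C_u$,
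$$
\int_{|\lambda|\ge1/h}|\hat u|^2d\lambda\le\frac Ch\int_0^h\|u_{\cdot+y}-u\|_{L^2(\R)}^2\,dy\le C_u^2\,\omega(h)^2 .
$$
Define $h_n\le1/2$ by $V(h_n)=2^n$, $n\ge1$. The Cauchy-Schwarz inequality on each set $1/h_n\le|\lambda|\le1/h_{n+1}$ yields
$$
\int_{|\lambda|\ge1/h_1}|\hat u\,\zeta|\,d\lambda\le C_u\sum_{n\ge1}\omega(h_n)\Big(\int_{|\lambda|\le1/h_{n+1}}|\zeta|^2d\lambda\Big)^{1/2}.
$$
The sum has expectation at most $C\sum_n2^n\omega(h_n)$. This is finite by \eqref{eq:dini}, because $2^{n-1}\omega(h_n)\le\int_{h_n}^{h_{n-1}}\omega|V'|\,dh$ for $n\ge2$.

\emph{Necessity.} Suppose that \eqref{eq:dini} fails. Let $\omega'$ be the right derivative of $\omega$, and consider the positive measure $\mu(dy)=-y\,d\omega'(y)$ on $(0,a]$. By Tonelli's theorem,
$$
\omega_1(h):=\int\Big(1\wedge\frac hy\Big)\mu(dy)=\omega(h\wedge a)-\omega'(a)(h\wedge a)\le\omega(h).
$$
In particular $\mu$ is finite. Since $h|V'(h)|$ is integrable at $0$, we have $\int_0^a\omega_1|V'|\,dh=\infty$. On the other hand,
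$$
\int_0^a\Big(1\wedge\frac hy\Big)|V'(h)|\,dh\le\frac1y\int_0^yV(h)\,dh\le CV(y).
$$
Therefore $\int V\,d\mu=\infty$.

Let $u=\frac12\int v^y\mu(dy)$. By Lemma \ref{lem:block}, $|u_t-u_s|\le\omega(|t-s|)$, and by Minkowski's inequality $\Var I_\epsilon(u,\xi)\le C$. Finally,
$$
\E I_\epsilon(u,\xi)\ge c\int_{[\epsilon,a]}V\,d\mu\longrightarrow\infty .
$$
Chebyshev's inequality completes the proof.
\end{proof}

\begin{remark}
For $\omega(h)=h^\alpha$, condition \eqref{eq:dini} reads $\alpha>3/2-2H$ in case (I) and $\alpha>1-H$ in case (III). Thus Young's exponent cannot be lowered for integrands adapted to both components, while for integrands adapted to their sum it drops by $H-1/2$ when $H<3/4$. In case (II), the modulus $(\log(1/h))^{-\alpha}$ is admissible exactly when $\alpha>1/2$.

The number $2H-3/2$ also occurs on the other side of the threshold. For $H>3/4$, Chigansky and Kleptsyna \cite{CK25} identify it as the critical H\"older exponent of the drift density of the mixed fBm.
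\end{remark}

\section{Counterexamples}\label{sec:ex}

Theorem \ref{th:cov} uses the Brownian component, the filtration $\F^\xi$, and a mode of convergence stronger than convergence in probability. Each of these is needed.

\begin{thm}\label{th:ex}
\begin{description}
\item[(i)] For every $H\in(1/2,1)$ there is a bounded continuous $\F^S$-adapted process $u$ such that $[u,\xi]=[u,S]=0$ in $L^2$, while $I^\circ_\epsilon(u,\xi)$ and $I^\circ_\epsilon(u,S)$ tend to $+\infty$ in probability.
\item[(ii)] For every $H\in(1/2,3/4]$ there is a bounded continuous $\F^\xi$-adapted process $u$ such that $[u,\xi]=0$ in probability, while $I^\circ_\epsilon(u,\xi)\to+\infty$ in probability.
\end{description}
\end{thm}

For $H>3/4$ there is no process as in (ii), because the forward integral exists by Lemma \ref{lem:Y}.

\begin{proof}
(i) Choose a modulus equal to $h^{1-H}/\log(1/h)$ for small $h$. It violates \eqref{eq:dini} in case (III). Let $u$ be the process given by Theorem \ref{th:mod}. By \eqref{eq:inc},
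$$
\|Q_\epsilon(u,S)\|_{L^2}\le C\omega(\epsilon)\epsilon^{H-1}\longrightarrow0 .
$$
Conditionally on $S$, the variables $I_{\pm\epsilon}(u,W)$ are Wiener integrals of local averages of $u$. Both converge in $L^2$ to $\int_0^Tu\,dW$, so $Q_\epsilon(u,W)\to0$ in $L^2$. The claims now follow from $I_\epsilon(u,\xi)\to+\infty$ and $I^\circ_\epsilon=I_\epsilon+\frac12Q_\epsilon$.

(ii) Take $v^y$ from case (I) or (II) of Lemma \ref{lem:block}. It has compact support and a deterministic Lipschitz constant. So, as $x\to0$ from either side, dominated convergence gives
$$
I_x(v^y,\xi)=\int_\R\frac{v^y_{t-x}-v^y_t}x\,\xi_t\,dt\longrightarrow G_y:=-\int_0^T\dot v^y_t\,\xi_t\,dt\quad\text{in }L^2 .
$$
By \eqref{eq:block}, $\E G_y\ge cV(y)$ and $\Var G_y\le C$. Hence, as $y\to0$, the process $v^y/\E G_y$ tends to zero uniformly and $G_y/\E G_y\to1$ in $L^2$.

Put $\epsilon_0=1$. Using \eqref{eq:apriori}, choose recursively first $y_j$ and then $\epsilon_j\le\epsilon_{j-1}/2$, so that $w^j=v^{y_j}/\E G_{y_j}$ satisfies $|w^j|\le2^{-j}$ and
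\begin{equation}\label{eq:hump}
\E|I_x(w^j,\xi)|\le2^{-j}\ \ (|x|\ge\epsilon_{j-1}),\qquad \E|I_x(w^j,\xi)-1|\le2^{-j}\ \ (0<|x|\le\epsilon_j).
\end{equation}
Since $\xi_a$ has a continuous law, there are independent events $\Omega_j\in\sigma(\xi_a)$ with $\mathbf P(\Omega_j)=1/j$. The process
$$
u=\sum_{j\ge1}\one_{\Omega_j}w^j
$$
is bounded and continuous. It is adapted because each $w^j$ vanishes on $[0,4a]$.

Given $\epsilon\le1$, let $n$ satisfy $\epsilon_n<\epsilon\le\epsilon_{n-1}$, and let $u^{(n)}$ be the above sum with the $n$th term removed. Then $\mathbf P(u\ne u^{(n)})\le1/n$, and $n\to\infty$ as $\epsilon\downarrow0$. By \eqref{eq:hump},
$$
\E\Big|I^\circ_\epsilon(u^{(n)},\xi)-\sum_{j<n}\one_{\Omega_j}\Big|\le1 .
$$
By the Borel-Cantelli lemma, $\sum_j\one_{\Omega_j}=\infty$ almost surely. So $I^\circ_\epsilon(u,\xi)\to+\infty$ in probability. Next,
$$
\E|Q_\epsilon(u^{(n)},\xi)|\le\sum_{j\ne n}\E|Q_\epsilon(w^j,\xi)| .
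$$
The $j$th term is at most $2^{1-j}$ by \eqref{eq:hump}, and it tends to zero with $\epsilon$. So the sum tends to zero, and $Q_\epsilon(u,\xi)\to0$ in probability.
\end{proof}

\section{Appendix}

\subsection{Proofs of the main theorems}

We begin with two deterministic lemmas.

\begin{lem}\label{lem:kernel}
Let $f\in C^1(\R\setminus\{0\})$ vanish outside $(-\rho,\rho)$ and satisfy $|f(y)|+|yf'(y)|\le C_0|y|^{\beta-1}$. For $x\neq0$ put
$$
k_f(x,z)=\frac zx\big(f(x-z)-f(-z)\big).
$$
Then
\begin{equation}\label{eq:kernel}
|k_f(x,z)|\le\Big(1\wedge\frac{|z|}{|x|}\Big)w(x,z),\qquad\text{where}\quad\int_\R w(x,z)\,dz\le\frac{24\,C_0\rho^\beta}\beta .
\end{equation}
Moreover, $k_f(x,z)\to zf'(-z)$ in $L^1(dz)$ as $x\to0$.
\end{lem}

\begin{proof}
If $|z|\le2|x|$, then $|z/x|\le2(1\wedge|z/x|)$. If $|z|>2|x|$, the segment from $-z$ to $x-z$ stays at distance at least $|z|/2$ from the origin, and the mean value theorem gives
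\begin{equation}\label{eq:far}
|k_f(x,z)|\le4C_0|z|^{\beta-1}\one_{\{|z|\le2\rho\}} .
\end{equation}
So \eqref{eq:kernel} holds with
$$
w(x,z)=2|f(x-z)|+2|f(-z)|+4C_0|z|^{\beta-1}\one_{\{|z|\le2\rho\}} .
$$
The integral of $|k_f(x,z)|$ over $|z|\le2|x|$ is $O(|x|^\beta)$. On the complement, \eqref{eq:far} allows dominated convergence.
\end{proof}

\begin{lem}\label{lem:contr}
Let $\Phi:(0,\infty)\to[0,\infty)$ be a Borel function with $\Phi(\epsilon)\le C\epsilon^{-1/2}$. Suppose that for each $\epsilon>0$ there is a positive measure $\nu_\epsilon$ on $(0,\infty)$, of mass at most $1/2$, such that
$$
\Phi(\epsilon)\le C_1+\int\Big(1\wedge\frac h\epsilon\Big)\Phi(h)\,\nu_\epsilon(dh).
$$
Then $\Phi\le2C_1$.
\end{lem}

\begin{proof}
For $\eta>0$, the number $N_\eta=\sup_{h>0}(1\wedge h/\eta)\Phi(h)$ is finite. Multiply the hypothesis by $1\wedge\epsilon/\eta$ and use
$$
\Big(1\wedge\frac\epsilon\eta\Big)\Big(1\wedge\frac h\epsilon\Big)\le1\wedge\frac h\eta .
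$$
This gives $N_\eta\le C_1+N_\eta/2$, so $N_\eta\le2C_1$. Now let $\eta\downarrow0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:cov}}

Fix an arbitrary event $\Omega_0$ and write $\|F\|=\E[|F|\one_{\Omega_0}]$. We prove the equivalence and the formulas with $L^1$ replaced by $L^1(\Omega_0)$. Put $\phi(x)=I_x(u,\xi)$ and $\psi(x)=I_x(u,Y)$. By \eqref{eq:apriori}, any of the families below which converges in $\|\cdot\|$ as $\epsilon\downarrow0$ is bounded over all $\epsilon>0$.

\medskip
{\bf Step 1: an equation linking the scales.} For almost every path, the function
$$
F(z)=z\phi(z)=\int_0^Tu_t(\xi_{t+z}-\xi_t)\,dt
$$
is bounded and continuous. Since $\xi=Y+r*\xi$ on $\R$, Fubini's theorem gives
$$
F(x)=x\psi(x)+\int_\R r(y)\big(F(x-y)-F(-y)\big)dy=x\psi(x)+\int_\R\big(r(x-z)-r(-z)\big)F(z)\,dz .
$$
Dividing by $x$, we obtain
\begin{equation}\label{eq:scale}
\phi(x)=\psi(x)+\int_\R k_r(x,z)\,\phi(z)\,dz,\qquad x\ne0 .
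\end{equation}

\medskip
{\bf Step 2: each of (a), (b), (c) implies $\sup_{x\neq0}\|\phi(x)\|<\infty$.} This assertion does not involve $\rho$, so we may take $\rho$ with $24C_0\rho^\beta/\beta\le1/2$. Let
$$
\Phi(\epsilon)=\max\big(\|\phi(\epsilon)\|,\|\phi(-\epsilon)\|\big).
$$
By \eqref{eq:apriori}, $\Phi(\epsilon)\le C\epsilon^{-1/2}$. By \eqref{eq:scale} and Lemma \ref{lem:kernel}, for $x=\pm\epsilon$,
\begin{equation}\label{eq:ineq}
\|\phi(x)\|\le\|\psi(x)\|+\int_\R\Big(1\wedge\frac{|z|}\epsilon\Big)\Phi(|z|)\,w(x,z)\,dz .
\end{equation}
Lemma \ref{lem:Y} shows that $\|\psi(x)\|$ is bounded for $x>0$.

Suppose that (a) or (b) holds. We have
$$
\phi(-\epsilon)=2I^\circ_\epsilon(u,\xi)-\phi(\epsilon)=Q_\epsilon(u,\xi)+\phi(\epsilon),
$$
so $\Phi(\epsilon)\le C+\|\phi(\epsilon)\|$. In this case we use \eqref{eq:ineq} with $x=\epsilon$.

Suppose that (c) holds. Then $I_{-\epsilon}(u,B)=2I^\circ_\epsilon(u,B)-I_\epsilon(u,B)$ converges, so by Lemma \ref{lem:Y}, $\|\psi(x)\|$ is also bounded for $x<0$. In this case we use \eqref{eq:ineq} with the sign of $x$ for which $\|\phi(x)\|=\Phi(\epsilon)$.

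In both cases Lemma \ref{lem:contr} applies, with $\nu_\epsilon$ the image of $w(x,z)dz$ under $z\mapsto|z|$. Hence $\Phi$ is bounded.

\medskip
{\bf Step 3: passage to the limit.} Assume that $\|\phi\|$ is bounded, and let $\rho\in(0,1]$ be arbitrary. By the last assertion of Lemma \ref{lem:kernel}, the integral in \eqref{eq:scale} converges in $\|\cdot\|$, as $x\to0$, to
$$
\int_\R zr'(-z)\phi(z)\,dz=-\int_0^\rho hr'(h)\,\phi(-h)\,dh .
$$
This integral converges absolutely by \eqref{eq:r}. Together with Lemma \ref{lem:Y}, we obtain
$$
I_x(u,\xi)-I_x(u,B)\longrightarrow\Lambda(u)\qquad(x\to0),
$$
with the same limit from both sides. Therefore
$$
I^\circ_\epsilon(u,\xi)-I^\circ_\epsilon(u,B)\to\Lambda(u),\qquad Q_\epsilon(u,\xi)-Q_\epsilon(u,B)\to0,
$$
$$
I^\circ_\epsilon(u,\xi)-\tfrac12Q_\epsilon(u,\xi)=I_\epsilon(u,\xi)\to\int_0^Tu\,dB+\Lambda(u).
$$
With Step 2, these limits give the equivalence of (a), (b), (c), the equality $[u,\xi]=[u,B]$, and \eqref{eq:formula}.

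\medskip
{\bf Step 4: almost sure limits.} Suppose that one of the three families converges almost surely. It is continuous in $\epsilon>0$, so the supremum of its absolute value over $(0,1]$ is almost surely finite. Let $\Omega_0$ be the event that this supremum is at most $n$. By dominated convergence the family converges in $L^1(\Omega_0)$, so Steps 2 and 3 apply on $\Omega_0$. As $n\to\infty$ we have $\mathbf P(\Omega_0)\to1$, and the last assertion follows. \qed

\subsubsection{Proof of Theorem \ref{th:trace}}

Here $\|\cdot\|$ is the $L^1(\Omega)$ norm. We use two facts from \cite[Section 1.3]{Nualart}. The map $\delta_\xi:\mathbb D^{1,2}(\mathcal H)\to L^2(\Omega)$ is continuous, and
$$
F\xi(g)=\delta_\xi(Fg)+\langle DF,g\rangle_{\mathcal H},\qquad F\in\mathbb D^{1,2},\ g\in\mathcal H .
$$

{\bf Step 1: isolating the singular part.} Apply the second fact with $F=u_t$ and $g=(2\epsilon)^{-1}\one_{[t-\epsilon,t+\epsilon]\cap[0,T]}$, and integrate in $t$. With $u^\epsilon_s=(2\epsilon)^{-1}\int_{s-\epsilon}^{s+\epsilon}u_tdt$, this gives
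$$
I^\circ_\epsilon(u,\xi)=\delta_\xi(u^\epsilon)+\frac12\Theta_\epsilon+\iint_\Delta D_su_t\,\Big(\frac1{2\epsilon}\int_{t-\epsilon}^{t+\epsilon}K(v,s)\one_{[0,T]}(v)\,dv\Big)ds\,dt .
$$
Since $u^\epsilon\to u$ in $\mathbb D^{1,2}(\mathcal H)$, we have $\delta_\xi(u^\epsilon)\to\delta_\xi(u)$ in $L^2$.

Let $f(y)=\kappa(y)\chi(y/\rho)$, with $\chi$ as in the proof of Lemma \ref{lem:dec}. After enlarging $C_0$ independently of $\rho$, the function $f$ satisfies the assumptions of Lemma \ref{lem:kernel}. Fix $\rho$ with $24C_0\rho^\beta/\beta\le1/4$, and write
$$
K(v,s)\one_{[0,T]}(v)=f(v-s)+K_1(v,s),\qquad (v,s)\in\R\times[0,T].
$$
Then $K_1\in L^2(\R\times[0,T])$. For $v\in[0,T]$ this follows from \eqref{eq:K2}, since $\kappa-f$ is bounded. For $v\notin[0,T]$ it follows from $\int_0^1\int_0^1(x+y)^{2\beta-2}dx\,dy<\infty$. The local averages of $K_1$ in $v$ therefore converge to $K_1$ in $L^2$.

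Put $\tau(h)=\int_h^TD_{t-h}u_t\,dt$ for $0<h<T$, and $\tau(h)=0$ for $h\ge T$. Then $h\Theta_h=\int_0^h\tau$. Put also $f_\epsilon(h)=(2\epsilon)^{-1}\int_{h-\epsilon}^{h+\epsilon}f$. Integrating by parts, we see that the contribution of $f$ is
$$
\int_0^\infty\tau(h)f_\epsilon(h)\,dh=\int_0^\infty\tilde k(\epsilon,h)\,\Theta_h\,dh,
$$
where, since $f$ is even,
$$
\tilde k(\epsilon,h)=\frac h{2\epsilon}\big(f(h-\epsilon)-f(h+\epsilon)\big)=\frac12\big(k_f(\epsilon,h)+k_f(-\epsilon,h)\big).
$$
We have shown that, in $L^1$,
\begin{equation}\label{eq:scale2}
I^\circ_\epsilon(u,\xi)-\frac12\Theta_\epsilon-\int_0^\infty\tilde k(\epsilon,h)\Theta_h\,dh\longrightarrow\delta_\xi(u)+\iint_\Delta D_su_t\,K_1(t,s)\,ds\,dt .
\end{equation}

{\bf Step 2: boundedness.} The Cauchy-Schwarz inequality gives $\|\Theta_\epsilon\|\le C\epsilon^{-1/2}$. Suppose that $\|I^\circ_\epsilon(u,\xi)\|$ is bounded. Then
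$$
\|\Theta_\epsilon\|\le C_1+2\int_0^\infty|\tilde k(\epsilon,h)|\,\|\Theta_h\|\,dh\qquad\text{for all }\epsilon>0.
$$
For small $\epsilon$ this follows from \eqref{eq:scale2}, and for the other values from the Cauchy-Schwarz bound. By \eqref{eq:kernel} and the choice of $\rho$, Lemma \ref{lem:contr} applies, so $\|\Theta_\epsilon\|$ is bounded. The converse follows directly from \eqref{eq:scale2}, \eqref{eq:kernel} and \eqref{eq:apriori}.

\medskip
{\bf Step 3: identification of the limit.} If $\|\Theta_h\|$ is bounded, Lemma \ref{lem:kernel} gives
$$
\int_0^\infty\tilde k(\epsilon,h)\Theta_h\,dh\longrightarrow-\int_0^\infty hf'(h)\Theta_h\,dh\quad\text{in }L^1 .
$$
On the other hand,
$$
\iint_{\Delta\cap\{t-s>\eta\}}D_su_t\,f(t-s)\,ds\,dt=\int_\eta^\infty\tau(h)f(h)\,dh=-\eta f(\eta)\Theta_\eta-\int_\eta^\infty hf'(h)\Theta_h\,dh .
$$
As $\eta\downarrow0$ this has the same limit in $L^1$, because $\eta f(\eta)=O(\eta^\beta)$. Since $f(t-s)+K_1(t,s)=K(t,s)$ on $\Delta$, formula \eqref{eq:trace} follows from \eqref{eq:scale2}. \qed

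\end{document}
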